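# Second-Order Optimal Edge Caching With Event-Driven Overhearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a wireless edge cache misses, the missing item is broadcast, and other caches may store it. Quan, Eryilmaz and Shroff studied this mechanism for $M$ statistically identical users with ON-OFF demands and an average cache capacity constraint. They gave a time-to-live (TTL) policy whose hit ratio is within $O(1/\sqrt M)$ of the optimum. In the same setting, with the catalog and the cache size fixed, we give a TTL policy whose gap is $O(1/M)$. The guarantee holds against all causal policies, including centralized ones. We show that the optimal hit ratio is $h^{\rm upper}-C^*/\sqrt M+O(1/M)$, where $h^{\rm upper}$ is the known upper bound and $C^*$ is explicit. Whenever $C^*>0$, the earlier policy falls short of the optimum by order $1/\sqrt M$. The new policy starts listening for an item shortly before the user can request it again.

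**Index Terms:** edge caching, overhearing, TTL policies, second-order asymptotics

## I. Introduction

A cache in a personal device serves one user, who rarely wants an item again just after consuming it. Keeping the item through this idle period wastes memory. A shared wireless channel offers an alternative: the cache can drop the item and recover it when another user's miss causes a broadcast. This couples the caches, since each miss that is avoided also removes an opportunity for the others. In this paper, we determine the cost of this coupling in a large system and give a policy that pays essentially no more.

### A. Challenge: Overhearing Depends on Misses

Quan, Eryilmaz and Shroff [1] introduced the following model. After requesting item $d_i$, a user is OFF for a fixed time $s_i$, and is then ON until the next request, which comes at rate $\beta_i$. They derived an upper bound $h^{\rm upper}$ on the optimal TTL hit ratio $h^*(M)$ of $M$ caches. They also constructed a policy $\boldsymbol\pi^E$ whose hit ratio satisfies [1, Theorem 4]

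$$
0\le h^*(M)-h^E(M)\le h^{\rm upper}-h^E(M)\le \max_{i\le K+1}2\sqrt{\frac{\beta_is_i+1}{M}},\tag{1}
$$

where $K$ is defined in Section II.

This leaves open whether the loss in (1) is due to the policy or to the benchmark. To decide, one must analyze caches that listen during the OFF period, a regime that [1] sets aside as intractable. One also needs an upper bound that accounts for the scarcity of broadcasts.

### B. Solution: Listening With a Short Lead

We let each cache start listening a time of order $1/\sqrt M$ before its user turns ON. One broadcast then serves more users, at the price of some idle storage. Our contributions, all for the homogeneous setting of (1), are as follows.

- We compute the hit ratio and cache occupancy of early listening, with explicit $O(1/M)$ error bounds (see Section III-A).
- We prove a tradeoff between misses and idle storage that every causal policy obeys (see Section III-B).
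- We give a TTL policy within $O(1/M)$ of the causal optimum, and identify the exact $1/\sqrt M$ term of that optimum. As $M\to\infty$, the new policy replaces the constant $2$ in (1) by $1/(\sqrt2+\sqrt{\pi/2})\approx0.375$, which is the best possible universal constant (see Section III-C).
- We prove that $\boldsymbol\pi^E$ is suboptimal by order $1/\sqrt M$ whenever some item has $s_i>0$ and $\beta_i>\beta_{K+1}$ (see Section III-C).

### C. Related Works

The closest work is [1], and we know of no earlier improvement of (1). The model, the TTL policies, the bound $h^{\rm upper}$ and the representation of requests by intervals all come from that paper.

Panigrahy et al. [2] bound the hit ratio of causal policies by ranking items according to their hazard rates. Carrasco, Ferragut and Paganini [3] show that timer-based prefetching attains this bound for large catalogs with increasing hazard rates. There, an item can be loaded at any time. Here it can be loaded only when someone misses, which produces the second-order term.

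Under an overhearing-only policy, the misses form a largest disjoint family of random intervals. Justicz, Scheinerman and Winkler [4] found the square-root growth of such a family, with its constant, for independent uniform intervals. Our intervals are dependent, and we must also control storage and optimize over policies.

Yan, Wang and Ying [5] obtain a $\tilde O(1/N)$ gap for certain finite-horizon restless bandits with $N$ arms in which fluid policies lose order $1/\sqrt N$. Our conclusion is similar in spirit, but their arms interact only through a budget, whereas our caches also interact through broadcasts. Two further ideas that we use are classical. Balancing a fixed replenishment cost against holding cost is the principle of the economic order quantity [6], and the potential in our converse is a perturbed test function [7].

## II. Model Description

This section recalls the event-driven model of [1] and enlarges its policy class.

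### A. Demands and Broadcasts

There are $M$ users, each with its own cache, and $N$ unit-size items $d_1,\dots,d_N$. The requests of a user for $d_i$ form a stationary renewal process. Each gap consists of an OFF period of length $s_i\in[0,\infty)$, followed by an exponential ON period of rate $\beta_i$. These processes are independent across users and items, and $\beta_1\ge\dots\ge\beta_N>0$. Define

$$
\nu_i=\frac1{\beta_is_i+1},\qquad \mu=\sum_{i=1}^N\beta_i\nu_i,\qquad p_i=\frac{\beta_i\nu_i}{\mu}.
$$

A user is ON for $d_i$ with probability $\nu_i$ and requests it at long-run rate $\beta_i\nu_i$.

A request is a hit if the user's cache holds the item just before the request. Otherwise it is a miss, and the item is instantly broadcast to all caches.

### B. TTL Policies and Causal Policies

A TTL item policy has parameters $0\le\tau\le\omega\le\infty$. After a request, the cache keeps the item for time $\tau$ and ignores broadcasts until time $\omega$ has elapsed. It then stores the first broadcast it hears. The next request restarts both timers. A randomized TTL item policy draws $(\tau,\omega)$ from a finite distribution, independently after each request. All caches use the same item policies.

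We write $\pi^{\rm o}(\omega)$ for the parameters $(0,\omega)$, and $\pi^{\rm c}(\infty)$ for $(\infty,\infty)$. Thus $\pi^{\rm c}(\infty)$ always stores the item, and $\pi^{\rm o}(\infty)$ never does.

Let $\mathcal F_t$ be generated by all requests up to time $t$, together with randomness independent of the requests. A *causal policy* is any right-continuous, $\mathcal F_t$-adapted choice of cache contents in which $d_i$ enters a cache only when $d_i$ is broadcast. It may coordinate all caches and evict at any time. Every randomized TTL policy is causal.

### C. Hit Ratio Maximization

Let $U_i(t)$ count the users who are ON for $d_i$ and do not hold it. Let $W_i(t)$ count those who are OFF and do hold it. Define

$$
u_i=\lim_{T\to\infty}\frac1{MT}\,\mathbb E\int_0^TU_i(t)\,dt,\qquad
w_i=\lim_{T\to\infty}\frac1{MT}\,\mathbb E\int_0^TW_i(t)\,dt .
$$

If these limits do not exist, they may be taken along any common convergent subsequence of horizons. Misses of $d_i$ have intensity $\beta_iU_i(t-)$. Hence its hit ratio and its average occupancy per cache are

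$$
h_i=1-u_i/\nu_i,\qquad r_i=\nu_i-u_i+w_i.\tag{2}
$$

The overall hit ratio is $h=\sum_ip_ih_i$. As in [1], the cache size $b$ is an average constraint: a policy is *feasible* if $\sum_ir_i\le b$. Let $h^*(M)$ and $h^{\rm causal}(M)$ be the suprema of $h$ over feasible randomized TTL policies and feasible causal policies, respectively.

We assume $0<b<\sum_i\nu_i$, which is the range in which (1) is defined. Let $K$ satisfy $\sum_{i\le K}\nu_i\le b<\sum_{i\le K+1}\nu_i$. The upper bound of [1] is

$$
h^{\rm upper}=\frac1\mu\Big[\sum_{i\le K}\beta_i\nu_i+\beta_{K+1}\Big(b-\sum_{i\le K}\nu_i\Big)\Big].\tag{3}
$$

Throughout, $N$, $b$, $(s_i)$ and $(\beta_i)$ are fixed, and constants in $O(\cdot)$ may depend on them. We write $\gamma=\sqrt{\pi/2}$.

## III. Edge Caching With Early Overhearing

We first evaluate the item policies that we need. We then prove a limit on all causal policies and construct a TTL policy that meets it.

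### A. Hit Ratios and Cache Occupancies

**Theorem 1.** *Let $s_i>0$, $n=\sqrt{M\nu_i}\ge4$ and $0\le x<\beta_is_in$. If $d_i$ is served by $\pi^{\rm o}\big(s_i-x/(\beta_in)\big)$, then*

$$
\Big|1-h_i-\frac1{(x+\gamma)n}\Big|\le\frac3{n^2},\qquad
\Big|r_i-\nu_i-\frac{\nu_i}{n}\cdot\frac{x^2/2-1}{x+\gamma}\Big|\le\frac{4x+3}{M}.
$$

The proof is given in Appendix A. For intuition, measure time in units of $1/(\beta_in)$. A broadcast covers everyone who turns ON during the next $x$ units. Uncovered users then accumulate at an almost constant rate, so the further wait for a miss is nearly Rayleigh, with mean $\gamma$.

To fill the last part of the cache, we use the *$q$-thinned item policy*. After each request, it applies $\pi^{\rm o}(s_i)$ with probability $q$ and $\pi^{\rm o}(\infty)$ otherwise. If $s_i=0$, it uses $\pi^{\rm c}(\infty)$ in place of $\pi^{\rm o}(s_i)$.

**Lemma 1.**

*(a) Under the $q$-thinned item policy, $w_i=0$, $r_i=\nu_ih_i$ and $h_i\le q$, and $h_i$ is continuous in $q\in[0,1]$. For each fixed $q_0<1$, we have $h_i\ge q-O(1/M)$ uniformly in $q\le q_0$.*

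*(b) Let $s_i>0$, and let $u_i^0$ be the value of $u_i$ under $\pi^{\rm o}(s_i)$. Under $\pi^{\rm o}(\omega)$ with $\omega\ge s_i$, we have $u_i\ge u_i^0$. If $\pi^{\rm c}(\infty)$ is drawn with probability $q$ and $\pi^{\rm o}(s_i)$ otherwise, then $u_i\ge(1-q)u_i^0$ and $w_i=q(1-\nu_i)$.*

The proof is given in Appendix B.

### B. A Limit on All Causal Policies

We attach a price $\theta$ to storage. The relevant prices form the set

$$
\Theta=\begin{cases}\{\beta_{K+1}\},&\text{if }\sum_{i\le K}\nu_i<b,\\ [\beta_{K+1},\beta_K],&\text{if }\sum_{i\le K}\nu_i=b.\end{cases}
$$

**Lemma 2.** *For every causal policy and every $\theta\in\Theta$,*

$$
\mu\,(h^{\rm upper}-h)=\theta\Big(b-\sum_ir_i\Big)+\sum_i\Delta_i,\tag{4}
$$

*where $\Delta_i=(\beta_i-\theta)^+u_i+(\theta-\beta_i)^+(\nu_i-u_i)+\theta w_i\ge0$.*

*Proof.* For $\theta\in\Theta$, (3) gives $\mu h^{\rm upper}=\theta b+\sum_i\nu_i(\beta_i-\theta)^+$. Subtract $\mu h=\sum_i\beta_i(\nu_i-u_i)$ and use (2). ∎

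For $0<\theta\le\beta_i$, define

$$
x_i(\theta)=\sqrt{\gamma^2+2(\beta_i/\theta-1)}-\gamma,\qquad\text{so that}\qquad \frac{\beta_i}\theta=1+\gamma x_i+\frac{x_i^2}2.\tag{5}
$$

**Theorem 2.** *Let $s_i>0$ and $0<\theta<\beta_i$. There is a constant $c$, depending only on $s_i$, $\beta_i$ and $\theta$, such that for every $M$ and every causal policy,*

$$
(\beta_i-\theta)u_i+\theta w_i\ \ge\ \theta\,x_i(\theta)\sqrt{\frac{\nu_i}{M}}-\frac cM .
$$

The proof is given in Appendix C. The difficulty is that a central controller knows, $s_i$ time units in advance, when each user will turn ON. The number of users turning ON between two broadcasts has relative fluctuations of order $M^{-1/4}$. The proof shows that the controller can gain only on the order of their square.

### C. Second-Order Optimal Policy

Let $I(\theta)=\{i:s_i>0,\ \beta_i>\theta\}$. For $\theta\in\Theta$, $q\in[0,1]$ and large $M$, we define the following policy.

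**Early overhearing policy $\boldsymbol\pi(\theta,q)$:**

- If $i\in I(\theta)$, serve $d_i$ by $\pi^{\rm o}(\omega_i)$ with $\displaystyle\omega_i=s_i-\frac{x_i(\theta)}{\beta_i\sqrt{M\nu_i}}$.
- If $\beta_i>\theta$ and $s_i=0$, always store $d_i$.
- If $\beta_i=\theta$, serve $d_i$ by the $q$-thinned item policy.
- If $\beta_i<\theta$, never store $d_i$.

Let $B(\theta,q)$ be its total occupancy. For $\beta_i\ge\theta$, put $\bar r_i(\theta)=1$ if $s_i=0$, and otherwise put

$$
\bar r_i(\theta)=\nu_i+\sqrt{\frac{\nu_i}M}\cdot\frac{x_i^2/2-1}{x_i+\gamma}+\frac{4x_i+3}M,\qquad x_i=x_i(\theta).
$$

**Lemma 3.** *For all large $M$, there are $\theta\in\Theta$ and $q\in[0,1]$ with $b-O(1/M)\le B(\theta,q)\le b$. If $\Theta$ is a single point, one may take*

$$
\theta=\beta_{K+1},\qquad q=\frac{b-\sum_{i:\beta_i>\theta}\bar r_i(\theta)}{\sum_{i:\beta_i=\theta}\nu_i}.\tag{6}
$$

Let $\boldsymbol\pi^{\rm lead}$ be the policy given by Lemma 3, and let $h^{\rm lead}(M)$ be its hit ratio. Define

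$$
C(\theta)=\frac\theta\mu\sum_{i\in I(\theta)}\sqrt{\nu_i}\;x_i(\theta),\qquad C^*=\max_{\theta\in\Theta}C(\theta).
$$

The maximum exists because $C$ is continuous. We have $C^*>0$ exactly when some item has $s_i>0$ and $\beta_i>\beta_{K+1}$. Our main result is the following.

**Theorem 3.** *For all large $M$, $\boldsymbol\pi^{\rm lead}$ is a feasible randomized TTL policy, and*

$$
0\le h^*(M)-h^{\rm lead}(M)\le h^{\rm causal}(M)-h^{\rm lead}(M)=O(1/M).
$$

*Moreover, each of $h^{\rm lead}(M)$, $h^*(M)$ and $h^{\rm causal}(M)$ equals*

$$
h^{\rm upper}-\frac{C^*}{\sqrt M}+O\Big(\frac1M\Big).
$$

**Corollary 1.** *With $c_0=1/(\sqrt2+\gamma)$,*

$$
C^*\le c_0\sum_{i\le K}p_i\sqrt{\beta_is_i+1}\le c_0\max_{i\le K+1}\sqrt{\beta_is_i+1}.
$$

*Neither bound on $C^*$ holds for all instances with a smaller constant.*

Lemma 3, Theorem 3 and Corollary 1 are proved in Appendix D.

By its definition in [1], $\boldsymbol\pi^E$ serves each item either by $\pi^{\rm o}(\omega)$ with $\omega\ge s_i$, or by a randomization of $\pi^{\rm o}(s_i)$ and $\pi^{\rm c}(\infty)$. The next theorem shows that a better analysis of $\boldsymbol\pi^E$ could not give Theorem 3.

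**Theorem 4.** *Let $\theta^*$ maximize $C$ on $\Theta$. The hit ratio $h$ of any feasible policy built from the item policies just listed satisfies*

$$
h^{\rm lead}(M)-h\ \ge\ \frac{\theta^*}{2\gamma\mu\sqrt M}\sum_{i\in I(\theta^*)}\sqrt{\nu_i}\;x_i(\theta^*)^2-O\Big(\frac1M\Big).
$$

The proof is given in Appendix E. Together with (1), it shows that $h^*(M)-h^E(M)$ has exact order $1/\sqrt M$ whenever $C^*>0$.

### D. Discussion on Implementation

The policy $\boldsymbol\pi^{\rm lead}$ uses one timer per item and no communication between caches. Unless $b$ is exactly a partial sum of the $\nu_i$, the set $\Theta$ is a single point. All parameters are then given by (5) and (6), so the occupancy estimation phase of [1] is unnecessary. When $\Theta$ is an interval, one scalar must be calibrated as in Appendix D.

## IV. Evaluation

We compare the formulas numerically; no simulation is involved. Suppose $\Theta=\{\theta\}$. An item $i\in I(\theta)$ contributes $p_i\sqrt{(\beta_is_i+1)/M}$, times the coefficient below, to the leading term of $h^{\rm upper}-h$.

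| $\beta_i/\theta$ | Lead $x_i$ | Optimal coefficient $\theta x_i/\beta_i$ | Lower bound $(1-\theta/\beta_i)/\gamma$ for $\boldsymbol\pi^E$ |
|---|---|---|---|
| 2 | 0.636 | 0.318 | 0.399 |
| 10 | 3.171 | 0.317 | 0.718 |
| 100 | 12.874 | 0.129 | 0.790 |

Early listening helps most for the items with the largest request rates. As $\beta_i/\theta\to\infty$, the optimal coefficient tends to zero, while the lower bound for $\boldsymbol\pi^E$ tends to $\sqrt{2/\pi}$.

## V. Conclusion

For homogeneous ON-OFF demands, a fixed catalog and an average capacity constraint, we determined the optimal hit ratio under event-driven overhearing up to $O(1/M)$. A TTL policy with a short listening lead attains it to this accuracy, so central coordination is worth at most $O(1/M)$. We have not shown that this remainder is tight. The corresponding expansion for heterogeneous users also remains open.

## Appendix A: Proof of Theorem 1

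Appendices A–C concern a single item, so we drop the index $i$.

**Intervals.** Suppose $s>0$, and suppose each request is followed by an independent draw of $\pi^{\rm c}(\infty)$ or of some $\pi^{\rm o}(\omega)$ with $\omega>0$. Consider consecutive requests of a user at times $t'<t$. If $\pi^{\rm o}(\omega)$ was drawn at $t'$, give the request at $t$ the interval $[\min(t'+\omega,t),\,t]$. If $\pi^{\rm c}(\infty)$ was drawn, give it no interval. A request is a miss exactly when it has an interval and that interval contains no earlier miss.

A request whose interval contains no other request is a miss regardless of the past, and the later misses are then determined by the intervals. Unless $\pi^{\rm c}(\infty)$ is always drawn, such requests have positive rate. By ergodicity of the requests, the system has a stationary version with which every run eventually agrees. We use this version here and in Appendix B.

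**Scaling.** Put $n=\sqrt{M\nu}$ and measure time in units of $1/(\beta n)$. The OFF period then has length $\ell=\beta sn$, and an ON user requests at rate $1/n$. Call the beginning of an ON period an *activation*, and let $A(t,t']$ count the activations in $(t,t']$. Activations have rate $n$. Misses have intensity $y(t-)$, where $y=U/n$.

Under the policy of Theorem 1, a user starts listening $x<\ell$ time units before its activation. Let $T$ be the last miss at or before time $t$, and let $\alpha(t)=t-T$. A user who is ON at $t$ and was activated by time $T+x$ heard the broadcast at $T$. A user activated in $(T+x,t]$ has heard no broadcast. It has also made no request since that activation, because the request would have been a miss. Therefore

$$
U(t)=A(T+x,t],\tag{7}
$$

read as $0$ when $\alpha(t)\le x$. In particular, consecutive misses are more than $x$ apart. Let $\lambda=\mathbb Ey$ be the miss rate.

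**Lemma 4.** *Let $\chi(t)=F(\alpha(t-),y(t-))$ with $F$ measurable and $0\le F\le1$. Put $\langle\chi\rangle=n^{-1}\mathbb E\int_{(0,1]}\chi\,dA$. Then*

$$
|\langle\chi\rangle-\mathbb E\chi|\le\varepsilon:=\frac{\lambda+1/2}{n}.
$$

*Proof.* Each activation occurs $\ell$ after a request. By stationarity, $n\langle\chi\rangle$ is the expected sum of $\chi(t+\ell)$ over the request times $t\in(0,1]$. Misses contribute an amount in $[0,\lambda]$.

To treat hits, generate requests after time $0$ by independent Poisson clocks of rate $1/n$, ignoring rings in OFF periods. Suppose a user is ON and holds the item at $t-$, and add a ring to its clock at $t$. With or without this ring, the user's next request is a hit, and its next activation is no earlier than $t+\ell$. So the added ring changes no miss and no activation before $t+\ell$. By (7), it does not change $\chi(t+\ell)$.

The Mecke formula [8, Theorem 4.1] states that a Poisson process $\Pi$ of rate $\eta$ satisfies $\mathbb E\sum_{t\in\Pi}H(t,\Pi)=\eta\int\mathbb EH(t,\Pi\cup\{t\})\,dt$ for measurable $H\ge0$. Applying it to each clock, we find that hits contribute

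$$
n^{-1}\mathbb E\big[(S-U(0))\,\chi(\ell)\big],
$$

where $S$ is the number of ON users at time $0$. The subtracted term $n^{-1}\mathbb E[U(0)\chi(\ell)]$ lies in $[0,\lambda]$. Since $S$ is binomial with mean $n^2$,

$$
\big|\mathbb E[(S-n^2)\chi(\ell)]\big|=\big|\mathbb E[(S-n^2)(\chi(\ell)-\tfrac12)]\big|\le n/2 .
$$

Hence $|n\langle\chi\rangle-n\mathbb E\chi|\le\lambda+1/2$. ∎

*Proof of Theorem 1.* Let $V(y)=\int_0^\infty e^{-yv-v^2/2}\,dv$. For $y\ge0$,

$$
V(0)=\gamma,\qquad -V'(y)=1-yV(y)\in(0,1],\qquad 0<V''(y)\le\gamma .
$$

Consider the bounded stationary process $(x-\alpha)^++V(y)$. It decreases at unit speed while $\alpha<x$. At a miss, it increases by $x+\gamma-V(y)$. At an activation, it decreases by $\chi/n$, where

$$
\chi=n\big(V(y)-V(y+1/n)\big)\mathbf 1\{\alpha>x\}\in[0,1].
$$

Its mean change is zero, so

$$
(x+\gamma)\lambda=\mathbb P(\alpha<x)+\mathbb E[yV(y)]+\langle\chi\rangle .
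$$

By Taylor's theorem, and because $y=0$ when $\alpha\le x$,

$$
1-\frac\gamma{2n}\le\mathbb P(\alpha<x)+\mathbb E[yV(y)]+\mathbb E\chi\le1 .
$$

Lemma 4 now gives $-\varepsilon-\gamma/(2n)\le(x+\gamma)\lambda-1\le\varepsilon$. Since $n\ge4$ and $\gamma>5/4$, the upper inequality implies $\lambda\le9/8$. Thus $\varepsilon\le2/n$, and

$$
|(x+\gamma)\lambda-1|\le3/n.\tag{8}
$$

As $1-h=\lambda/n$, the first claim follows.

At most one broadcast occurs in the $x$ time units before an activation. Hence the activated user has held the item, while OFF, for time $\alpha\mathbf 1\{\alpha\le x\}$. Also $\mathbb E[\alpha\mathbf 1\{\alpha\le x\}]=\lambda x^2/2$, because misses are more than $x$ apart. Little's law and Lemma 4, applied to $(\alpha/x)\mathbf 1\{\alpha\le x\}$, give

$$
|\mathbb EW/n-\lambda x^2/2|\le2x/n .
$$

For $x=0$ this holds trivially. By (2), $r-\nu=(\nu/n)(\mathbb EW/n-\lambda)$. Using (8), the error in the second claim is at most

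$$
\frac{\nu}{n^2}\Big(3\,\frac{|x^2/2-1|}{x+\gamma}+2x\Big)\le\frac{4x+3}M .\qquad∎
$$

## Appendix B: Proof of Lemma 1

If $s=0$, the thinned policy has $h=r=q$ and $w=0$. So let $s>0$, and use the intervals of Appendix A in the original time units.

The intervals of distinct misses are disjoint, and every interval contains a miss. Hence the number of misses in $[0,T]$ differs by at most one from the largest number of pairwise disjoint intervals ending in $[0,T]$.

(a) The item is never held during an OFF period, so $w=0$ and $r=\nu h$. A request that follows a draw of $\pi^{\rm o}(\infty)$ is always a miss; call it *forced*. This gives $h\le q$.

Couple the policies for $q$ and $q'$ so that each draw differs with probability $|q-q'|$. Changing one interval changes the size of the largest disjoint family by at most one. Thus $|h(q)-h(q')|\le|q-q'|$.

An unforced request can miss only if no other user makes a forced request during its ON period. The length $X$ of that period is exponential with rate $\beta$, independently of the other users. In a window of length $v\le s$, another user makes a forced request with probability $(1-q)\beta\nu v$. Put $\eta=(M-1)(1-q)\beta\nu$. An unforced request therefore misses with probability at most

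$$
\mathbb Ee^{-\eta\min(X,s)}\le\beta/\eta+e^{-\eta s},
$$

which is $O(1/M)$ uniformly in $q\le q_0$.

(b) Increasing $\omega$ shrinks every interval, so it cannot reduce the largest disjoint family. Drawing $\pi^{\rm c}(\infty)$ with probability $q$ deletes each interval of $\pi^{\rm o}(s)$ independently with that probability. In expectation, a fraction $1-q$ of a largest disjoint family survives. Since $u$ is proportional to the miss rate, both bounds on $u$ follow. Finally, the mixture holds the item through a fraction $q$ of the OFF periods, so $w=q(1-\nu)$. ∎

## Appendix C: Proof of Theorem 2

We use the scaled time and the notation $n,\ell,A$ of Appendix A. Put $\rho=\theta/\beta$, $x=x(\theta)>0$ and $g=\rho x$. By (5), for every $\kappa$,

$$
1-\rho+\frac{\rho\kappa^2}2-g(\kappa+\gamma)=\frac\rho2(\kappa-x)^2.\tag{9}
$$

Constants in this appendix depend only on $s,\beta,\theta$, and $c$ may change from line to line. By enlarging the constant in the theorem, we may assume $n,\ell\ge1$.

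Let $J$ be the number of misses in $(0,\ell]$. We show that, for every causal policy and every $\mathcal F_0$-measurable initial cache content,

$$
\mathbb E\Big[(1-\rho)J+\frac\rho n\int_0^\ell W\,dt\Big]\ge g\ell-c.\tag{10}
$$

This suffices. Indeed, $\mathbb EJ=n^{-1}\mathbb E\int_0^\ell U\,dt$, and (10) applies to each successive block of length $\ell$. Averaging over blocks and multiplying by $\beta n/(M\ell)$ gives the theorem.

**Step 1: Fluctuations of the activations.** Activations in $(0,\ell]$ come from requests made by time $0$, so they are $\mathcal F_0$-measurable. Define $z(t)=A(0,t]/n-t$ on $[0,\ell]$, and $z(t)=z(\ell)$ for $t>\ell$. Put

$$
a(t)=t+z(t),\qquad \zeta(t)=\sup_{v\ge0}\frac{|z(t+v)-z(t)|}{1+v}.
$$

The function $a$ is nondecreasing. By the triangle inequality,

$$
\zeta(t+v)\le2(1+v)\zeta(t),\qquad v\ge0.\tag{11}
$$

Each user independently has at most one activation in $(0,\ell]$, with constant density $n/M$ and total probability $1-\nu$. Hence, for fixed $t\le\ell$,

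$$
\frac{A(t,t+v]-nv}{1-nv/M},\qquad 0\le v\le\ell-t,
$$

is a martingale in its own filtration, and its denominator lies in $[\nu,1]$. A binomial variable with mean $m$ has fourth central moment at most $m+3m^2$. Doob's inequality therefore gives, for $L\ge1$,

$$
\mathbb E\sup_{v\le L}|z(t+v)-z(t)|^4\le cL^2/n^2 .
$$

Summing over dyadic ranges of $v$, and using the binomial variance for $z(\ell)$, we obtain

$$
\mathbb E\zeta(t)^4\le c/n^2,\qquad \mathbb E|z(\ell)|\le\sqrt{\ell/n}=\sqrt{\beta s}.\tag{12}
$$

Let $\zeta_0\le1/4$ be a small positive constant, fixed below. Let $\mathcal G\in\mathcal F_0$ be the event that $\zeta(j)\le\zeta_0/4$ for all integers $0\le j\le\ell$. On $\mathcal G$, (11) gives $\zeta(t)\le\zeta_0$ for all $t\ge0$. By (12) and Markov's inequality,

$$
\mathbb P(\mathcal G^c)\le c(\ell+1)/n^2\le c/\ell.\tag{13}
$$

**Step 2: A potential function.** Let $R$ have the Rayleigh law $\mathbb P(R>v)=e^{-v^2/2}$. We write $\mathbb E_R$ for expectation over $R$ with $z$ fixed. Let $f$ be the density of $x+R$. Put $\Gamma(v)=\int_v^\infty e^{-t^2/2}dt$ and

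$$
\psi(v)=\begin{cases}-\rho,&0\le v<x,\\ g\,\Gamma(v-x),&v\ge x.\end{cases}
$$

Since $\int_0^\infty\Gamma=1$, we have $\int_0^\infty\psi=0$.

We use the key renewal theorem with exponential rate [9, Ch. VII, Sec. 2]. Suppose that $f$ is a probability density on $(0,\infty)$ with a finite exponential moment, and that $\psi$ is bounded, measurable and exponentially decaying. The theorem states that the locally bounded solution of $k=\psi+f*k$ satisfies, for some $\epsilon>0$,

$$
k(v)=\frac{\int_0^\infty\psi}{\int_0^\infty tf(t)\,dt}+O(e^{-\epsilon v}).
$$

In our case, $k$ therefore decays exponentially. Define

$$
\phi(t)=\int_0^\infty k(v)z(t+v)\,dv,\qquad \Phi(t)=\phi(t)-gt .
$$

The renewal equation gives

$$
\phi(t)-\mathbb E_R\,\phi(t+x+R)=\int_0^\infty\psi(v)z(t+v)\,dv.\tag{14}
$$

Suppose $F$ has bounded variation on $[0,\infty)$, vanishes at infinity, and satisfies $\int(1+v)|dF(v)|<\infty$. By Fubini's theorem, $t\mapsto\int_0^\infty F(v)z(t+v)\,dv$ is absolutely continuous, with derivative

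$$
-\int_{(0,\infty)}\big(z(t+v)-z(t)\big)\,dF(v)=O(\zeta(t)).\tag{15}
$$

This applies to $\Gamma$ and $\psi$. It also applies to $k=\psi+f*k$, because $f$ is Lipschitz and $(f*k)'=f'*k$ decays exponentially. Thus $|\phi'(t)|\le c\zeta(t)$ almost everywhere. We take $\zeta_0$ small enough that $\Phi$ is nonincreasing on $\mathcal G$.

Finally, $|\phi(0)|\le c\zeta(0)$ and $|\phi(\ell)|\le c|z(\ell)|$. By (12),

$$
\mathbb E|\phi(0)-\phi(\ell)|\le c.\tag{16}
$$

**Step 3: A deterministic inequality.** Work on $\mathcal G$. Define the survival function

$$
G_t(v)=\exp\Big(-\int_0^v\big(a(t+v')-a(t)\big)dv'\Big),
$$

and put

$$
\bar\Phi(t)=\Phi(t)+\int_0^\infty\Phi'(t+v)\,G_t(v)\,dv .
$$

Thus $\bar\Phi(t)$ is the mean of $\Phi(t+X)$ when $X$ has survival function $G_t$. For $T,\kappa\ge0$, let

$$
H(T,\kappa)=\int_0^\kappa\big(a(T+\kappa)-a(T+v)\big)dv,
$$

$$
D(T,\kappa)=1-\rho+\rho H(T,\kappa)+\bar\Phi(T+\kappa)-\Phi(T).
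$$

We claim that, if $\zeta_0$ is small enough, then

$$
D(T,\kappa)\ge-c\,\zeta(T)^2\,\mathbf 1\{\kappa\ge x/2\}.\tag{17}
$$

Write $G_t(v)=e^{-v^2/2-Z_t(v)}$, where $Z_t(v)=\int_0^v(z(t+v')-z(t))\,dv'$. Then

$$
|Z_t(v)|\le\zeta(t)(v+v^2/2)\le v/4+v^2/8 .
$$

Also $|\phi'(t+v)|\le c\zeta(t)(1+v)$ by (11). We expand $e^{-Z_t(v)}$ to first order. The Gaussian factor makes all remainders integrable, and we obtain

$$
\bar\Phi(t)=-g(t+\gamma)+\mathbb E_R\,\phi(t+R)+g\int_0^\infty\Gamma(v)\big(z(t+v)-z(t)\big)dv+O(\zeta(t)^2).\tag{18}
$$

Put $\tilde z(v)=z(T+v)-z(T)$, so that $H(T,\kappa)=\kappa^2/2+\kappa\tilde z(\kappa)-\int_0^\kappa\tilde z$. Combining this with (9) and (18) gives

$$
D(T,\kappa)=\frac\rho2(\kappa-x)^2+\rho(\kappa-x)\tilde z(\kappa)+\Xi(\kappa)+O\big(\zeta(T+\kappa)^2\big),
$$

where

$$
\Xi(\kappa)=-\rho\int_0^\kappa\tilde z(v)\,dv+g\int_0^\infty\Gamma(v)\tilde z(\kappa+v)\,dv+\mathbb E_R\,\phi(T+\kappa+R)-\phi(T).
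$$

By (14) and $\int\psi=0$, we have $\Xi(x)=0$. This cancellation is the purpose of $\phi$. By (11) and (15), $|\Xi'(\kappa)|\le c\zeta(T)(1+\kappa)$ almost everywhere. With $d=|\kappa-x|$, it follows that

$$
D(T,\kappa)\ge\frac\rho2d^2-c\,\zeta(T)\,d(1+d)-c\,\zeta(T)^2(1+d)^2,
$$

where $c$ does not depend on $\zeta_0$. For small $\zeta_0$, the arithmetic-geometric mean inequality yields

$$
D(T,\kappa)\ge\frac\rho4d^2-c_1\zeta(T)^2,
$$

with $c_1$ independent of $\zeta_0$. We now fix $\zeta_0$ so that also $c_1\zeta_0^2\le\rho x^2/16$. The right side is then nonnegative when $\kappa<x/2$, which proves (17).

**Step 4: Reduction of an arbitrary policy.** The misses divide $[0,\ell)$ into at most $J+1\le M+1$ cycles. Consider a cycle $[T,T')$. Let $\mathcal S$ be the set of users activated in $(T,\ell]$. Each of them is OFF from time $T$ until its activation.

For $t\in[T,T')$, let $Q(t)$ count the users in $\mathcal S$ who either hold the item at $t$ or have requested it in $(T,t]$. Within $(T,T')$, nothing is loaded and every request is a hit. Hence $Q$ is nonincreasing.

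A counted user who is not yet activated is OFF and holds the item. An activated user in $\mathcal S$ who is not counted is ON without the item. Therefore

$$
W(t)\ge Q(t)-A(T,t],\qquad U(t)\ge A(T,t]-Q(t).\tag{19}
$$

Let $T+\kappa$ be the first time in the cycle at which $Q(t)<A(T,t]$, or $T'$ if there is none. This is a stopping time.

For $T\le t\le t'<T+\kappa$, (19) gives $W(t)\ge Q(t')-A(T,t]\ge A(t,t']$. Activation times are almost surely distinct. Letting $t'\uparrow T+\kappa$ and integrating over $t$, we get

$$
\frac1n\int_T^{T'}W\,dt\ge H(T,\kappa)-\frac\kappa n.\tag{20}
$$

For $T+\kappa\le t<T'$, (19) and right-continuity give

$$
U(t)\ge A(T,t]-Q(T+\kappa)\ge A(T+\kappa,t].
$$

So, until the cycle ends, the miss intensity is at least $a(t-)-a(T+\kappa)$. This function of $t$ is known at time $T+\kappa$. Consequently,

$$
\mathbb P\big(T'>T+\kappa+v\mid\mathcal F_{T+\kappa}\big)\le G_{T+\kappa}(v),\qquad v\ge0 .
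$$

Cutting the last cycle at $\ell$ only lowers the left side. Since $\Phi$ is $\mathcal F_0$-measurable and nonincreasing on $\mathcal G$,

$$
\mathbb E\big[\Phi(T')\mid\mathcal F_{T+\kappa}\big]\ge\bar\Phi(T+\kappa)\quad\text{on }\mathcal G.\tag{21}
$$

**Step 5: Summation.** At most $1+2/x$ cycles with $\kappa\ge x/2$ start in any interval $[j,j+1)$. For each of them, $\zeta(T)\le4\zeta(j)$ by (11). Sum (17) over the cycles, and use (20) and (21). The potential telescopes, so on $\mathcal G$,

$$
\mathbb E\Big[(1-\rho)(J+1)+\frac\rho n\int_0^\ell W\,dt\ \Big|\ \mathcal F_0\Big]+\frac{\rho\ell}n
\ \ge\ g\ell+\phi(0)-\phi(\ell)-c\sum_{j=0}^{\lfloor\ell\rfloor}\zeta(j)^2 .
$$

The cost in (10) is nonnegative on $\mathcal G^c$. We have $\ell/n=\beta s$, and by (12) the last sum has expectation at most $c(\ell+1)/n\le c$. Taking expectations on $\mathcal G$, and using (13) and (16), proves (10). ∎

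## Appendix D: Proofs of Lemma 3, Theorem 3 and Corollary 1

*Proof of Lemma 3.* The leads $x_i(\theta)$ are bounded on $\Theta$, so Theorem 1 applies uniformly for large $M$. For an item served with lead $x_i(\theta)$, it gives

$$
\bar r_i(\theta)-O(1/M)\le r_i\le\bar r_i(\theta).\tag{22}
$$

The same holds for an item with $s_i=0$ that is always stored.

**Case 1: $\Theta=\{\theta\}$.** Here $\sum_{\beta_i>\theta}\nu_i<b<\sum_{\beta_i\ge\theta}\nu_i$. Hence the value of $q$ in (6) converges to a point of $(0,1)$. The claim follows from (22) and Lemma 1(a).

**Case 2: $\Theta=[\theta_-,\theta_+]$ with $\theta_-<\theta_+$.** Here $\sum_{i\le K}\nu_i=b$. By Theorem 1, $B(\theta_+,0)<b<B(\theta_-,1)$ for large $M$. If $B(\theta_+,1)\ge b$ or $B(\theta_-,0)\le b$, continuity in $q$ gives a policy with occupancy exactly $b$.

Otherwise, $B(\theta_+,1)<b<B(\theta_-,0)$. Consider the policies $\boldsymbol\pi(\theta_+,1)$, $\boldsymbol\pi(\theta_-,0)$, and $\boldsymbol\pi(\theta,0)$ for $\theta_-<\theta<\theta_+$. Each stores only $d_1,\dots,d_K$ and satisfies (22) for these items. The function $\bar B(\theta)=\sum_{i\le K}\bar r_i(\theta)$ is continuous, and $\bar B(\theta_-)>b$. If $\bar B(\theta_+)\ge b$, take $\boldsymbol\pi(\theta_+,1)$. If not, take an interior $\theta$ with $\bar B(\theta)=b$. In both cases, (22) gives the claim. ∎

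*Proof of Theorem 3.* Let $\theta^*$ maximize $C$ on $\Theta$. Apply (4) at $\theta^*$ to a feasible causal policy. Bound $\Delta_i$ by Theorem 2 for $i\in I(\theta^*)$, and drop the other terms, which are nonnegative. This gives

$$
h^{\rm causal}(M)\le h^{\rm upper}-\frac{C^*}{\sqrt M}+O(1/M).
$$

Next, apply (4) to $\boldsymbol\pi^{\rm lead}$ at its own value of $\theta$. The capacity term is $O(1/M)$ by Lemma 3. For $i\notin I(\theta)$, the definition of the policy and Lemma 1(a) give $\Delta_i=0$. For $i\in I(\theta)$, Theorem 1 together with (2) and (5) gives

$$
\begin{aligned}
\Delta_i&=\beta_i\nu_i(1-h_i)+\theta(r_i-\nu_i)\\
&=\sqrt{\frac{\nu_i}M}\cdot\frac{\beta_i+\theta(x_i^2/2-1)}{x_i+\gamma}+O(1/M)
=\theta x_i\sqrt{\frac{\nu_i}M}+O(1/M),
\end{aligned}
$$

uniformly in $\theta\in\Theta$. Thus

$$
h^{\rm lead}(M)=h^{\rm upper}-\frac{C(\theta)}{\sqrt M}+O(1/M)\ge h^{\rm upper}-\frac{C^*}{\sqrt M}-O(1/M).
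$$

Since $h^{\rm lead}(M)\le h^*(M)\le h^{\rm causal}(M)$, the theorem follows. ∎

*Proof of Corollary 1.* By (5),

$$
C(\theta)=\sum_{i\in I(\theta)}\frac{p_i\sqrt{\beta_is_i+1}}{\gamma+x_i/2+1/x_i}.
$$

The bounds follow from $I(\theta)\subseteq\{1,\dots,K\}$ and $x/2+1/x\ge\sqrt2$.

For sharpness, take $N=K+1$, $s_i=1/\beta_i$, $b=K/2+1/4$, and $\beta_1=\dots=\beta_K=(2+\sqrt\pi)\beta_{K+1}$. Then $x_i=\sqrt2$ for $i\le K$, so the first bound is an equality. Moreover, $\sum_{i\le K}p_i\to1$ as $K\to\infty$, so the second bound is approached. ∎

## Appendix E: Proof of Theorem 4

Let $i\in I(\theta^*)$. Theorem 1 with $x=0$ gives $u_i^0=\gamma^{-1}\sqrt{\nu_i/M}+O(1/M)$. In particular, $\theta^*(1-\nu_i)\ge(\beta_i-\theta^*)u_i^0$ for large $M$. Lemma 1(b) then shows that each permitted item policy has $\Delta_i\ge(\beta_i-\theta^*)u_i^0$. By (5), with $x_i=x_i(\theta^*)$,

$$
\Delta_i\ge\theta^*\Big(x_i+\frac{x_i^2}{2\gamma}\Big)\sqrt{\frac{\nu_i}M}-O(1/M).
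$$

Substituting into (4) and dropping the remaining nonnegative terms gives

$$
h^{\rm upper}-h\ge\frac{C^*}{\sqrt M}+\frac{\theta^*}{2\gamma\mu\sqrt M}\sum_{i\in I(\theta^*)}\sqrt{\nu_i}\,x_i^2-O(1/M).
$$

Subtracting the expansion of $h^{\rm upper}-h^{\rm lead}(M)$ from Theorem 3 completes the proof. ∎

## References

[1] G. Quan, A. Eryilmaz and N. Shroff, "Optimal edge caching for individualized demand dynamics," arXiv:2310.14631, 2023.

[2] N. K. Panigrahy, P. Nain, G. Neglia and D. Towsley, "A new upper bound on cache hit probability for non-anticipative caching policies," arXiv:2106.06457, 2021.

[3] M. Carrasco, A. Ferragut and F. Paganini, "Optimal local storage policy based on stochastic intensities and its large scale behavior," arXiv:2412.00279, 2024.

[4] J. Justicz, E. R. Scheinerman and P. M. Winkler, "Random intervals," *American Mathematical Monthly*, vol. 97, pp. 881–889, 1990.

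[5] C. Yan, W. Wang and L. Ying, "Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

[6] F. W. Harris, "How many parts to make at once," *Factory, The Magazine of Management*, vol. 10, no. 2, 1913.

[7] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[9] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
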